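# Explicit Construction of a Nearly Optimal $\varepsilon$-Net for Linear Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $n$ and $0<\varepsilon\le 1/4$ we construct, in deterministic time $\mathsf{poly}(n,1/\varepsilon)$, an $\varepsilon$-net for linear threshold functions on the $n$-dimensional binary cube of size
$$\frac n\varepsilon\cdot 2^{O((\log\log(1/\varepsilon))^3)}.$$
The construction of Rabani and Shpilka has size $O(n^a\varepsilon^{-b})$ for constants $a,b>1$. Our bound is exactly linear in $n$, and it exceeds $n/\varepsilon$ by a factor that is only quasi-polynomial in $\log(1/\varepsilon)$. Every $\varepsilon$-net has $\Omega(n/\varepsilon)$ points when $2^{-n/2}\le\varepsilon\le1/4$, so for each fixed $\varepsilon$ our size is optimal up to a constant factor. We obtain a similar upper bound for spherical caps when $\varepsilon=\exp(-O(\sqrt n))$. For each fixed $c>0$ we also obtain binary codes of size $n^{1+2c+o(1)}$ and covering radius at most $\frac n2-\sqrt{cn\ln n}$.

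## 1 Introduction

Many geometric objects used in computer science are easy to obtain by sampling and hard to write down. Usually the first explicit construction matches sampling up to a polynomial. It is then natural to ask whether the polynomial loss is needed. We study this question for point sets that meet every large halfspace.

Let $\mathcal B_n=\{-1,1\}^n$. A *linear threshold function* (LTF) accepts a set of the form $A_{v,\theta}=\{x\in\mathcal B_n:\langle v,x\rangle\ge\theta\}$. An *$\varepsilon$-net* for LTFs is a subset of $\mathcal B_n$ that meets every such set of uniform measure at least $\varepsilon$. Nets for caps of the unit sphere $\mathbb S^{n-1}$ are defined in the same way. A construction is *explicit* if a deterministic algorithm lists its points in time $\mathsf{poly}(n,1/\varepsilon)$.

A random sample of $O((n/\varepsilon)\log(1/\varepsilon))$ points is likely to be an $\varepsilon$-net [HW87]. Rabani and Shpilka [RS10, RS22] gave an explicit one of size $O(n^a\varepsilon^{-b})$, where their proof allows any $a>5/2$ and $b$ is a large constant. Our main result is the following.

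**Theorem 1.1.** *For every $n$ and every $0<\varepsilon\le1/4$ there is an explicit $\varepsilon$-net $N_\varepsilon\subset\mathcal B_n$ for LTFs with*
$$|N_\varepsilon|\le\frac n\varepsilon\cdot2^{O((\log\log(1/\varepsilon))^3)}.$$

The overhead does not depend on $n$. For fixed $\varepsilon$ the net has $O(n)$ points. In general, a point of the net is specified by $\log n+\log(1/\varepsilon)+O((\log\log(1/\varepsilon))^3)$ bits. An elementary argument shows that, for $\varepsilon\ge2^{-n}$, only the last term can be improved.

**Proposition 1.2.** *If $2^{-n}\le\varepsilon\le1/4$, then every $\varepsilon$-net for LTFs on $\mathcal B_n$ has at least $(n-\log(1/\varepsilon)+2)/(8\varepsilon)$ points.*

The method also applies to the sphere.

**Theorem 1.3.** *Let $0<\varepsilon\le1/4$, and suppose that $k=\lceil\ln(1/\varepsilon)\rceil\le n/64$. There is an explicit $\varepsilon$-net $S_\varepsilon\subset\mathbb S^{n-1}$ for spherical caps with $|S_\varepsilon|\le(n/\varepsilon)\cdot2^{O(\log^2k+k^2/n)}$.*

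Rabani and Shpilka treat the range $\varepsilon=\exp(-O(\sqrt n))$, where the term $k^2/n$ is bounded. They also construct covering codes of radius $\frac n2-\sqrt{cn\log n}$ and size $n^{2+400c}$, a result they credit independently to Alon. We reduce the exponent.

**Corollary 1.4.** *Fix $c>0$. For all large $n$ one can construct, in time polynomial in $n$, a set $C\subset\mathcal B_n$ of size $n^{1+2c}\cdot2^{O((\log\log n)^3)}$ and covering radius at most $\frac n2-\sqrt{cn\ln n}$.*

For comparison, the sphere-covering bound for this radius is at least $n^{2c}$.

We do not reach the polylogarithmic overhead of a random sample. Also, our algorithms use exhaustive search on small instances, and we do not claim the logarithmic space bound of [RS22].

### 1.1 Proof technique

Write $k=\ln(1/\varepsilon)$. We can afford time $e^{O(k)}$, but the size must be very close to $ne^k$. In particular, no step may lose a constant factor in the exponent. We therefore measure a halfspace by the exponent of its best Chernoff bound, which we call its *rate*, and keep track of additive losses in the rate.

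The first part of the proof handles $\mathsf{poly}(k)$ variables over an alphabet of size $\mathsf{poly}(k)$. Exponential tilting replaces the halfspace by a product distribution of relative entropy about $k$. The task becomes finding a point at which the logarithm of its density is about $k$. There are too many such distributions for exhaustive search.

We hash the variables into fewer than $k/\log k$ groups, and replace each group by an index of $O(\log^2k)$ bits into a pseudorandom list. We then choose the first bits of all the indices, then the second bits, and so on. Given the earlier choices, each round involves a product distribution on fewer than $k/\log k$ *bits*, and now exhaustive search is possible. The entropy spent in the different rounds fluctuates, so we steer the choices to keep the expected total near $k$. Each round loses a factor of $\mathsf{poly}(k)$.

The second part reduces the dimension from $n$ to $\mathsf{poly}(k)$ using only $n\cdot\mathsf{poly}(k)$ maps. As in [RS10], we hash the coordinates into buckets so as to isolate the heavy weights and spread the light ones. Inside a bucket we use rows of a Hadamard matrix. The resulting linear form may have a few very large values, but such values only increase its exponential moments.

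A direct use of hashing would cost a further factor of $\log n$. To avoid it, we first fold the coordinates by a factor of about $\log n$. The index of this fold then doubles as the index of the hash function.

*Organization.* Section 2 collects the tools. Section 3 constructs nets in low dimension. Section 4 proves Theorem 1.1, Proposition 1.2 and Corollary 1.4, and Section 5 treats spherical caps. The folding lemma is proved in the appendix.

### 1.2 Related works

Bhaskara, Desai and Srinivasan [BDS13] extended the approach of [RS10] to combinatorial shapes, again with polynomial size. Pseudorandom generators for LTFs give a stronger guarantee than nets, but the published ones are larger. Meka and Zuckerman [MZ13] obtain seed length $O(\log n+\log^2(1/\varepsilon))$, and Gopalan, Kane and Meka [GKM18] obtain $O(\log(n/\varepsilon)(\log\log(n/\varepsilon))^2)$. For generators on the sphere see Karnin, Rabani and Shpilka [KRS12] and Kothari and Meka [KM15]. We know of no published net for LTFs on the cube that improves on the $\mathsf{poly}(n/\varepsilon)$ bound of [RS10].

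The closest precedent for our overhead is the work of Naor, Schulman and Srinivasan [NSS95]. They hit all subcubes of codimension $k$, which are special halfspaces, with $2^kk^{O(\log k)}\log n$ points. From them we take the plan of splitting a problem into pieces that can be solved exhaustively. For $n=\mathsf{poly}(k)$, Theorem 3.1 below gives the same bound $2^kk^{O(\log k)}$ for all LTFs of measure at least $2^{-k}$.

Several other ideas are borrowed. Choosing one layer of bits at a time by the chain rule is familiar from multilevel and polar coding [IH77, KU10]. Reducing dimension by hashing and alphabets by subsampling appears in [GKM18]. Interpolating between two strings one coordinate at a time is used in [BDS13].

## 2 Preliminaries

We write $\log$ for the logarithm to base 2 and $\|\cdot\|$ for the Euclidean norm. Implied constants are absolute, except that in Corollary 1.4 they may depend on $c$. Expectations are uniform unless a distribution is indicated. Families of functions are multisets.

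Throughout, $\Sigma$ is an alphabet whose size $q\ge2$ is a power of two, and $\ell=2+\log q$. A *sum function* on $\Sigma^m$ has the form $f(y)=\sum_jf_j(y_j)$ with $f_j:\Sigma\to\mathbb R$. Following [GKM18], we call $\{y:f(y)\ge\theta\}$ a *generalized halfspace*.

### 2.1 Limited independence

The first fact follows by evaluating polynomials over a field of characteristic two; see [Vad12].

**Fact 2.1.** *For positive integers $m,t$ and a power of two $r$, there is an efficiently computable $t$-wise independent family of at most $(2\max\{m,r\})^t$ maps $[m]\to[r]$.*

**Fact 2.2.** *For powers of two $N$ and $M\ge2$, one can construct in time $\mathsf{poly}(N,M)$ a family of at most $M^{O(1)}\log(2N)$ maps $[N]\to[M]$ under which any two distinct points collide with probability at most $2/M$.*

To obtain Fact 2.2, take $\mathbb F_2$-linear maps whose matrices range over a $(1/M)$-biased set. Such sets in $\mathbb F_2^d$ can be constructed with size $d\cdot M^{O(1)}$ [NN93, ABN+92].

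### 2.2 Expander graphs

The next fact follows by taking powers of the Gabber–Galil expanders [GG81]; see [HLW06]. When $N$ is not a square, one also takes a product with the complete graph with loops on two vertices.

**Fact 2.3.** *For $0<\omega\le1/2$ there is a power of two $D\le\omega^{-O(1)}$ with the following property. For every power of two $N$ there is an efficiently computable map $\Gamma:[N]\times[D]\to[N]$ that takes the uniform distribution to the uniform distribution and satisfies, for every $\varphi:[N]\to[0,1]$,*
$$\mathsf E_\rho\big|\mathsf E_a\varphi(\Gamma(\rho,a))-\mathsf E\varphi\big|\le\omega.$$

In particular, the pair $(\rho,\Gamma(\rho,a))$ lies in any given rectangle with probability within $\omega$ of its measure.

The following generator is that of [INW94]. Generators of this kind were applied to halfspaces in [MZ13]. We include the short proof.

**Lemma 2.4.** *For $0<\eta\le1/2$ there is an efficiently computable $G:\{0,1\}^d\to\Sigma^m$, with $d=O(\ell+\log(2m)\log(m/\eta))$, such that the probability that $G$ lands in any given generalized halfspace is within $\eta$ of its measure.*

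*Proof.* We may assume that $m$ is a power of two. Let $R$ be the least power of two with $R\ge2m/\eta$. Let $G_0$ be the identity on $\Sigma$, and put $G_{i+1}(w,a)=(G_i(w),G_i(\Gamma(w,a)))$, using Fact 2.3 with $\omega=R^{-2}$. Let $e_i$ be the largest error of $G_i$ on a generalized halfspace.

Split a sum function into its two halves, $f'+f''$. If the halves are fed independent seeds $w,w'$, the error is at most $2e_i$. Order the seeds $w$ by the value of $f'(G_i(w))$, and cut them into $R$ consecutive groups of equal size. Use singletons if there are fewer than $R$ seeds.

The set of accepted $w'$ grows with $w$. Replace it by the smallest such set in the group of $w$, or by the largest. This sandwiches the accepted pairs between two disjoint unions of at most $R$ rectangles, whose measures differ by at most $1/R$. Hence $e_{i+1}\le2e_i+1/R+R\omega=2e_i+2/R$. As $e_0=0$, we get $e_{\log m}\le2m/R\le\eta$. □

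### 2.3 Hash functions

The first lemma is a standard argument of Schmidt, Siegel and Srinivasan [SSS95].

**Lemma 2.5.** *Let $L$ be a positive integer and $r<3^L$. Let $x_1,\dots,x_m\in[0,1]$ have sum at most $rL$. Every $L$-wise independent family of maps $[m]\to[r]$ contains an $h$ such that $\sum_{h(j)=g}x_j\le4L$ for all $g\in[r]$.*

*Proof.* Fix $g$. Sum the product $x_{j_1}\cdots x_{j_L}$ over ordered tuples of distinct indices in $h^{-1}(g)$. The expectation of this sum is at most $L^L$. If the load of $g$ exceeds $4L$, the sum is at least $(3L)^L$. Apply Markov's inequality and a union bound. □

A *fold* with $m$ buckets and width $n'$ consists of maps $\beta:[n]\to[m]$ and $\gamma:[n]\to[n']$, and signs $\sigma\in\mathcal B_n$. It turns $w\in\mathbb R^n$ into $m$ vectors $w^{(j)}\in\mathbb R^{n'}$, given by
$$w^{(j)}_c=\sum_{i:\ \beta(i)=j,\ \gamma(i)=c}\sigma_iw_i.$$

**Lemma 2.6** (folding)**.** *Let $B\ge64$ be a power of two, let $m=B^{24}$, and let $\psi(z)=\min\{z,1/B\}$. In time $\mathsf{poly}(n,B)$ one can construct a power of two $n'$ and a family $\mathcal F$ of folds with $m$ buckets and width $n'$, such that $|\mathcal F|\cdot n'\le nB^{O(1)}$ and the following holds.*

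*Let $v\in\mathbb R^n$ satisfy $\sum_i\min\{v_i^2,1\}\le B$. Put $H=\{i:v_i^2>B^{-3}\}$, and let $w$ be $v$ with the entries in $H$ set to zero. Then some fold in $\mathcal F$ satisfies, with $J=\beta(H)$:*

1. *$\beta$ is injective on $H$;*
2. *$\sum_{j\in J}\|w^{(j)}\|^2\le1/(4B^4)$;*
3. *$\sum_{j\notin J}\psi(\|w^{(j)}\|^2)\ge\|w\|^2-4$.*

The hypothesis implies $|H|\le B^4$ and $\|w\|^2\le B$. The proof is in Appendix A.

### 2.4 Concentration of threshold functions

The *rate* of the generalized halfspace $\{f\ge\theta\}$, with its given $f$ and $\theta$, is
$$\sup_{\lambda\ge0}\big(\lambda\theta-\ln\mathsf Ee^{\lambda f}\big).$$
By Markov's inequality, a generalized halfspace of measure at least $e^{-k}$ has rate at most $k$. Scaling $f$ and $\theta$ by the same positive number does not change the rate.

On the cube we write
$$\Lambda(v)=\ln\mathsf Ee^{\langle v,x\rangle}=\sum_i\ln\cosh v_i.$$
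The function $\ln\cosh$ is even and 1-Lipschitz, and it satisfies
$$\max\Big\{\frac{z^2}2-\frac{z^4}{12},\ |z|-\ln2\Big\}\le\ln\cosh z\le\frac{z^2}2.\tag{2.1}$$
On $[0,\infty)$ the function $\cosh\sqrt z$ is convex. The function $\ln\cosh\sqrt z$ is concave and vanishes at zero, so it is subadditive.

For a distribution $\mu$ on a finite set $\Omega$, put
$$Z_\mu(y)=\ln(|\Omega|\mu(y))\in[-\infty,\ln|\Omega|],\qquad\mathrm{KL}(\mu)=\mathsf E_\mu Z_\mu.$$
Thus $\mathrm{KL}(\mu)\ge0$ is the relative entropy with respect to the uniform distribution. Both quantities add over the factors of a product distribution.

**Lemma 2.7.** *For every distribution $\mu$ on $\Sigma$ we have $\mathsf E_\mu Z_\mu^2\le\ell\,\mathrm{KL}(\mu)$ and $\mathsf E_\mu e^{Z_\mu/\ell}\le e^{2\mathrm{KL}(\mu)/\ell}$.*

*Proof.* The quantity $e^{-z}-1+z$ is at least $z^2/2$ for $z\le0$, and at least $z^2/(2+z)$ for $z\ge0$. Hence $z^2\le\ell(e^{-z}-1+z)$ for $z\le\ln q$. Take expectations and use $\mathsf E_\mu e^{-Z_\mu}\le1$. The second bound follows from the first, because $e^z\le1+z+z^2$ for $z\le1$. □

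The next lemma lets us move a sum in a chosen direction without moving it far.

**Lemma 2.8.** *Let $b\ge1$. Let $S$ be a sum of $r$ independent random variables, each taking values in an interval of length $b$. Then $S-\mathsf ES$ lies in each of the intervals $[-1/b,b]$ and $[-b,1/b]$ with probability at least $1/(8r^3b^4)$.*

*Proof.* Assume that $\mathsf ES=0$. Since $|S|\le rb$, each of the events $S\le1/b$ and $S\ge-1/b$ has probability at least $1/(2rb^2)$.

Take two independent copies of the summands, and replace those of the first copy by those of the second, one at a time. This gives $r+1$ sums, each distributed as $S$, and consecutive sums differ by at most $b$. With probability at least $1/(4r^2b^4)$, the first sum is at most $1/b$ and the last is at least $-1/b$. In that case the earliest sum that is at least $-1/b$ lies in $[-1/b,b]$. A union bound over the $r+1\le2r$ sums proves the claim for this interval. For the other interval, consider $-S$. □

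**Lemma 2.9.** *Let $u\in\mathbb R^m$ be a unit vector with $\sum_iu_i^4\le3/m$, and let $0<k\le m/32$. Then $\{x\in\mathcal B_m:\langle u,x\rangle\ge\sqrt{2k}\}$ has rate at most $k+256k^2/m$.*

*Proof.* Put $\theta=\sqrt{2k}$. By (2.1), $\Lambda(\lambda u)\ge\lambda^2/2-\lambda^4/(4m)$. For $\lambda\le4\theta$ this gives $\lambda\theta-\Lambda(\lambda u)\le k+256k^2/m$. Since $16\theta^2\le m$, it also gives $\Lambda(4\theta u)\ge4\theta^2$. By convexity, $\Lambda(\lambda u)\ge\lambda\theta$ for all $\lambda\ge4\theta$. □

## 3 Construction in low dimension

We begin with a construction whose overhead is quasi-polynomial in the dimension. It will be applied with $m$ and $q$ polynomial in $k$.

**Theorem 3.1.** *Let $m,k$ be positive integers and $L=\lceil\log(4mqk)\rceil$. In time $\exp(O(k+\ell L^2))$ one can construct a subset of $\Sigma^m$ of size $\exp(k+O(\ell L^2))$ that meets every generalized halfspace of rate at most $k$.*

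The proof goes through two statements about product distributions. The first treats a small number of short strings.

**Lemma 3.2.** *For positive integers $r,b,K$ there is a set $Y\subset(\{0,1\}^b)^r$ of size at most $e^K(2rb)^{O(b)}$, constructible in time $e^{O(K)}(2rb)^{O(r+b)}$, with the following property. Let $\nu=\nu_1\times\dots\times\nu_r$ satisfy $\mathrm{KL}(\nu)\le K$, and suppose that every nonzero probability of every $\nu_g$ is at least $e^{-b}$. Then some $y\in Y$ satisfies $|Z_\nu(y)-\mathrm{KL}(\nu)|\le b+2$.*

*Proof.* Write $y$ as a sequence of *layers* $u^1,\dots,u^b\in\{0,1\}^r$, where $u^i$ consists of the $i$th bits of the $r$ strings.

*The construction.* A *level set* is a set
$$\Big\{u\in\{0,1\}^r:\sum_ga_g(u_g)=t\Big\},$$
where $a_g:\{0,1\}\to\{-rb^2,\dots,rb^2\}^3$ and $t\in\mathbb Z^3$. There are $(2rb)^{O(r)}$ level sets.

For each $\kappa\in\{0,\dots,r\}$ we greedily construct a set $N_\kappa$ that meets every level set of measure at least $2^{-\kappa}$. At each step some point meets a $2^{-\kappa}$ fraction of those not yet met. Therefore $|N_\kappa|\le2^\kappa(2rb)^{O(1)}$.

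Put $P=72r^7b^8$. Let $Y$ be the union of the products $N_{\kappa_1}\times\dots\times N_{\kappa_b}$ over all tuples with
$$2^{\kappa_1+\dots+\kappa_b}\le(6P)^be^{K+b+2}.\tag{3.1}$$
The algorithm may round the right-hand side up by a constant factor. There are at most $(r+1)^b$ tuples, so the bounds on size and time follow.

*The analysis.* We choose the layers in order, always keeping positive probability under $\nu$. Let
$$M_i=\mathsf E_\nu[Z_\nu\mid u^1,\dots,u^i].$$
Thus $M_0=\mathrm{KL}(\nu)$ and $M_b=Z_\nu(y)$. We maintain the invariant
$$|M_i-M_0|\le b+2i/b.\tag{3.2}$$

Suppose that $u^1,\dots,u^{i-1}$ have been chosen. Conditioned on them, the bits of the next layer $u$ are independent. Let $p_g(\alpha)$ be the conditional probability that $u_g=\alpha$. If it is nonzero, then it is at least $e^{-b}$. In that case put $\zeta_g(\alpha)=\ln(2p_g(\alpha))$, and let $\xi_g(\alpha)$ be the expectation of $Z_{\nu_g}$ given the earlier layers and $u_g=\alpha$.

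Both numbers lie in $[-b,b]$. Moreover, $\xi_g(\alpha)$ lies in the interval $[b\ln2-b,\ b\ln2]$, which has length $b$. Put
$$\xi(u)=\sum_g\xi_g(u_g),\qquad\zeta^i(u)=\sum_g\zeta_g(u_g).$$
Choosing $u$ gives $M_i=\xi(u)$, and the conditional mean of $\xi$ is $M_{i-1}$.

Define a window
$$W=\begin{cases}[M_{i-1}-1/b,\ M_{i-1}+b]&\text{if }M_{i-1}\le M_0,\\ [M_{i-1}-b,\ M_{i-1}+1/b]&\text{otherwise.}\end{cases}$$
By Lemma 2.8, the conditional probability that $\xi(u)\in W$ is at least $1/(8r^3b^4)$.

Set $a_g(\alpha)=(\lfloor rb\,\xi_g(\alpha)\rfloor,\lfloor rb\,\zeta_g(\alpha)\rfloor,0)$ if $p_g(\alpha)>0$, and $a_g(\alpha)=(0,0,1)$ otherwise. On layers of positive probability, $\sum_ga_g(u_g)$ takes at most $(2r^2b^2+1)^2\le9r^4b^4$ values. Hence there is a level set $T$ of conditional probability at least $1/P$ that contains a layer with $\xi(u)\in W$.

Every layer in $T$ has positive probability, since the third coordinate of its sum is zero. Each of $\xi$ and $\zeta^i$ varies by at most $1/b$ on $T$. So every choice of $u^i\in T$ puts $M_i$ within $1/b$ of $W$, and this preserves (3.2).

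Let $\kappa_i=\lceil\log(2^r/|T|)\rceil$, and choose $u^i\in T\cap N_{\kappa_i}$. A layer $u$ of positive probability has conditional probability $2^{-r}e^{\zeta^i(u)}$. Therefore $2^{-r}|T|\ge e^{-\zeta^i(u^i)-1}/P$, which gives
$$2^{\kappa_i}\le6Pe^{\zeta^i(u^i)}.$$

After $b$ rounds, (3.2) gives $|Z_\nu(y)-\mathrm{KL}(\nu)|\le b+2$. By the chain rule, $\sum_i\zeta^i(u^i)=Z_\nu(y)\le K+b+2$. Thus (3.1) holds and $y\in Y$. □

We next compress an arbitrary product distribution into one to which Lemma 3.2 applies.

**Lemma 3.3.** *Let $m,K$ be positive integers and $L=\lceil\log(4mqK)\rceil$. In time $\exp(O(K+\ell L^2))$ one can construct $Y\subset\Sigma^m$ of size $\exp(K+O(\ell L^2))$ with the following property. For every product distribution $\mu$ with $\mathrm{KL}(\mu)\le K$, some $y\in Y$ satisfies $Z_\mu(y)\ge\mathrm{KL}(\mu)-O(\ell L)$.*

*Proof.* Let $r$ be the least power of two with $r\ge\max\{1,K/(\ell L)\}$. Put
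$$c=14\ell L,\qquad b=5c,\qquad\delta=e^{-2L}.$$
Note that $3\le\ell\le L$ and $r\le K\le2^{L-2}$.

*The construction.* Let $G:\{0,1\}^d\to\Sigma^m$ be the generator of Lemma 2.4 with error $\delta/(4ce^c)$. Then $d=O(\ell L^2)$, and by padding the seed we may assume that $d\ge b$. Identify the seeds with $\mathbb F_{2^d}$, and regard $\{0,1\}^b$ as a subset of this field. A pair $\alpha,\alpha'\in\mathbb F_{2^d}$ defines a list of $2^b$ points,
$$x(z)=G(\alpha z+\alpha'),\qquad z\in\{0,1\}^b.$$
For each such list, and each $h:[m]\to[r]$ in the $L$-wise independent family of Fact 2.1, define $\Psi:(\{0,1\}^b)^r\to\Sigma^m$ by
$$\Psi(z_1,\dots,z_r)_j=x(z_{h(j)})_j.$$
Let $Y'$ be the set of Lemma 3.2 for $r,b,K+C$, where $C$ is a large absolute constant. Let $Y$ be the union of the sets $\Psi(Y')$.

There are $\exp(O(\ell L^2))$ maps $\Psi$. Also $\ln(2rb)=O(L)$ and $rL=O(K+L)$. The bounds on size and time follow.

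*The analysis.* Let $\mu=\mu_1\times\dots\times\mu_m$. Apply Lemma 2.5 to the numbers $\mathrm{KL}(\mu_j)/\ell$. It gives an $h$ such that, for every $g\in[r]$,
$$K_g:=\sum_{h(j)=g}\mathrm{KL}(\mu_j)\le4\ell L.$$
Put $S_g(y)=\sum_{h(j)=g}Z_{\mu_j}(y_j)$. By Lemma 2.7,
$$\mathsf E_\mu e^{S_g/\ell}\le e^{8L},\qquad\mathsf E_\mu S_g^2\le K_g^2+\ell K_g=O(L^4).$$
The first bound gives $\Pr_\mu[S_g>c]\le e^{-6L}$. Since $e^{S_g}$ is the density of $\mu$ on the coordinates in $h^{-1}(g)$, we also have $\Pr_\mu[S_g<-c]\le e^{-c}$.

Define $\varphi_0(s)=e^s$ and $\varphi_1(s)=se^s$ for $|s|\le c$, and let both vanish elsewhere, including at $-\infty$. The preceding bounds and the Cauchy–Schwarz inequality show that, under the *uniform* distribution,
$$|\mathsf E\varphi_0(S_g)-1|\le\delta,\qquad\mathsf E\varphi_1(S_g)=K_g+O(\delta).\tag{3.3}$$

Replacing each value $-\infty$ of a summand by a sufficiently negative real number does not change $\varphi_i(S_g)$. Each $\varphi_i$ has total variation at most $4ce^c$. Summing by parts, $\varphi_i(S_g)$ is a constant plus a combination of indicators of generalized halfspaces, with coefficients of total absolute value at most $4ce^c$. Hence passing to the output of $G$ changes each expectation in (3.3) by at most $\delta$.

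For random $\alpha,\alpha'$, the seeds in the list are uniform and pairwise independent. By Chebyshev's inequality, the list average of $\varphi_i(S_g)$ deviates from its mean by more than $\delta$ with probability at most $c^2e^{2c}2^{-b}\delta^{-2}$. This is less than $1/(2r)$. So there is one list whose averages $A_g$ of $\varphi_0(S_g)$ and $A'_g$ of $\varphi_1(S_g)$ satisfy, for all $g$,
$$|A_g-1|\le3\delta,\qquad A'_g=K_g+O(\delta).$$

Define a distribution on $\{0,1\}^b$ by
$$\nu_g(z)=2^{-b}\varphi_0(S_g(x(z)))/A_g.$$
Its nonzero probabilities are at least $2^{-b-1}e^{-c}\ge e^{-b}$. On its support, $Z_{\nu_g}(z)=S_g(x(z))-\ln A_g$. Consequently
$$\mathrm{KL}(\nu_g)=A'_g/A_g-\ln A_g=K_g+O(L^2\delta).$$
Since $rL^2\delta=O(1)$, the product $\nu$ of the $\nu_g$ satisfies $|\mathrm{KL}(\nu)-\mathrm{KL}(\mu)|\le C$, if $C$ is large enough.

Lemma 3.2 gives $\bar z\in Y'$ with $Z_\nu(\bar z)\ge\mathrm{KL}(\nu)-b-2$. Then
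$$Z_\mu(\Psi(\bar z))=Z_\nu(\bar z)+\sum_g\ln A_g\ge\mathrm{KL}(\mu)-O(\ell L).\qquad\square$$

*Proof of Theorem 3.1.* Take the set $Y$ of Lemma 3.3 for $K=k+C'\ell L$, where $C'$ is a large integer constant. The additive loss in that lemma is $O(\ell(L+\log C'))$. For a suitable $C'$ it is at most $K-k$.

Let $\{f\ge\theta\}$ have rate at most $k$. For $\lambda\ge0$, let $\mu_\lambda$ be the product distribution proportional to $e^{\lambda f}$. Then $\mathrm{KL}(\mu_\lambda)$ is continuous in $\lambda$ and vanishes at zero.

*Case* 1. We have $\mathrm{KL}(\mu_\lambda)=K$ for some $\lambda>0$. Then some $y\in Y$ satisfies
$$\lambda f(y)-\ln\mathsf Ee^{\lambda f}=Z_{\mu_\lambda}(y)\ge k\ge\lambda\theta-\ln\mathsf Ee^{\lambda f},$$
so $f(y)\ge\theta$.

*Case* 2. We have $\mathrm{KL}(\mu_\lambda)<K$ for all $\lambda$. As $\lambda\to\infty$, the distribution $\mu_\lambda$ tends to the uniform distribution $\mu$ on the maximizers of $f$. This is a product distribution with $\mathrm{KL}(\mu)\le K$. Some $y\in Y$ has $Z_\mu(y)>-\infty$, so $y$ maximizes $f$. Finally, $\max f\ge\theta$, since otherwise the rate would be infinite. □

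## 4 The main construction

We prove Theorem 1.1 in the following stronger form. The theorem follows by taking $k=\lceil\ln(1/\varepsilon)\rceil$.

**Theorem 4.1.** *For all integers $n\ge1$ and $k\ge2$ one can construct, in time $\mathsf{poly}(n,e^k)$, a subset of $\mathcal B_n$ of size $n\exp(k+O(\log^3k))$ that meets every $A_{v,\theta}$ of rate at most $k$.*

### 4.1 Reducing the dimension

We reduce to Theorem 3.1 by means of maps that nearly preserve exponential moments from below.

**Lemma 4.2.** *Let $B\ge64$ be a power of two and $m=B^{24}$. In time $\mathsf{poly}(n,B)$ one can construct an alphabet $\Sigma$ of size $q=B^{O(1)}$ and a family of $nB^{O(1)}$ maps $\Phi:\Sigma^m\to\mathcal B_n$ with the following properties. Each output coordinate of each map depends on one input letter. For every $v$ with $\sum_i\min\{v_i^2,1\}\le B$, some map $\Phi$ satisfies*
$$\ln\mathsf E_ye^{\lambda\langle v,\Phi(y)\rangle}\ge\Lambda(\lambda v)-6-\ln q\qquad\text{for all }\lambda\in[0,1].\tag{4.1}$$

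*Proof.* Take $n'$ and $\mathcal F$ from Lemma 2.6. Let $\chi_t(c)$, for $t,c\in[n']$, be the entries of the $\pm1$ Walsh–Hadamard matrix. Take $\Gamma:[n']\times[D]\to[n']$ from Fact 2.3 with $\omega=1/(mB^2)$. Let $\Sigma=[D]\times\{-1,1\}$, so that $q=2D$.

For each fold $(\beta,\gamma,\sigma)\in\mathcal F$ and each $\rho\in[n']$, define a map $\Phi$ as follows. If the letters of $y$ are $y_j=(a_j,\tau_j)$, then
$$\Phi(y)_i=\sigma_i\cdot\tau_{\beta(i)}\cdot\chi_{\Gamma(\rho,a_{\beta(i)})}(\gamma(i)).$$
There are $|\mathcal F|n'\le nB^{O(1)}$ such maps.

Given $v$, fix the fold provided by Lemma 2.6, and use the notation $H,w,J,\psi$ of that lemma. It remains to choose $\rho$. Put
$$f_j(t)=\sum_cw^{(j)}_c\chi_t(c),\qquad z_j(\rho)=\mathsf E_af_j(\Gamma(\rho,a))^2.$$
By Parseval's identity, $\mathsf E_\rho z_j(\rho)=\mathsf E_tf_j(t)^2=\|w^{(j)}\|^2$.

The left side of (4.1) is a sum over the buckets. A bucket $j\notin J$ contributes
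$$Q_j=\ln\mathsf E_a\cosh\big(\lambda f_j(\Gamma(\rho,a))\big)\ge\ln\cosh(\lambda\sqrt{z_j}),\tag{4.2}$$
by the convexity of $\cosh\sqrt z$.

A bucket $j\in J$ contains exactly one index $i\in H$. It contributes $\ln\mathsf E_a\cosh(\pm\lambda v_i+\lambda f_j(\Gamma(\rho,a)))$, where the sign depends on $a$. By Jensen's inequality and the Lipschitz property of $\ln\cosh$, this is at least $\ln\cosh(\lambda v_i)-\lambda\sqrt{z_j}$.

By (2.1), $\Lambda(\lambda v)\le\sum_{i\in H}\ln\cosh(\lambda v_i)+\lambda^2\|w\|^2/2$. It therefore suffices to find $\rho$ such that, for all $\lambda\in[0,1]$,
$$\sum_{j\notin J}Q_j-\lambda\sum_{j\in J}\sqrt{z_j}\ \ge\ \frac{\lambda^2\|w\|^2}2-6-\ln q.\tag{4.3}$$
We distinguish two cases according to the mass carried by large values,
$$S=\sum_{j\notin J}\mathsf E_t\big[f_j(t)^2\,\mathbf 1_{|f_j(t)|>B}\big].$$

*Case* 1. Assume that $S\le1$. Let $\bar z_j$ be the mean of $f_j^2\mathbf 1_{|f_j|\le B}$. Let $\tilde z_j(\rho)\le z_j(\rho)$ be the average of this function over the points $\Gamma(\rho,a)$. By Fact 2.3, property 2 of the fold, and $|J|\le B^4$,
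$$\mathsf E_\rho\Big[\sum_{j\notin J}|\tilde z_j-\bar z_j|+\sum_{j\in J}\sqrt{z_j}\Big]\le m\omega B^2+\frac12<2.$$
Fix $\rho$ for which the bracket is at most 2. The function $\psi$ is nondecreasing and 1-Lipschitz, so property 3 gives
$$\sum_{j\notin J}\psi(z_j)\ge\|w\|^2-4-S-2\ge\|w\|^2-7.$$
By (4.2) and (2.1), $Q_j\ge\frac{\lambda^2}2\big(1-\frac1{6B}\big)\psi(z_j)$. Since $\|w\|^2\le B$, we get $\sum_{j\notin J}Q_j\ge\lambda^2\|w\|^2/2-4$. The subtracted term in (4.3) is at most 2, so (4.3) holds.

*Case* 2. Assume that $S>1$. By property 2, $\mathsf E_\rho\big[4B^4\sum_{j\in J}z_j\big]\le1$. Hence some $\rho$ satisfies
$$\sum_{j\notin J}\mathsf E_a\big[(f_j^2\mathbf 1_{|f_j|>B})(\Gamma(\rho,a))\big]>4B^4\sum_{j\in J}z_j.$$
Fix it, and put $z=\sum_{j\notin J}z_j$. The left side is at most $z$, so the Cauchy–Schwarz inequality gives $\sum_{j\in J}\sqrt{z_j}\le\sqrt z/2$.

The left side is also positive. So $|f_j(\Gamma(\rho,a))|>B$ for some $j\notin J$ and some $a$. As every $Q_j$ is nonnegative, this single value gives
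$$\sum_{j\notin J}Q_j\ge\lambda B-\ln(2D).$$
On the other hand, (4.2) and the subadditivity of $\ln\cosh\sqrt z$ give
$$\sum_{j\notin J}Q_j\ge\lambda\sqrt z-\ln2.$$
Averaging the two bounds shows that the left side of (4.3) is at least $\lambda B/2-\ln q$. Since $\lambda B\ge\lambda^2\|w\|^2$, (4.3) holds again. □

### 4.2 The net

*Proof of Theorem 4.1.* Let $B$ be the least power of two with $B\ge\max\{64,21k\}$. Take $m$, $\Sigma$ and the maps $\Phi$ from Lemma 4.2. Put $E=\lceil6+\ln q\rceil=O(\log k)$. Raising $k$ to a large absolute constant if necessary, we may assume that $E\le k$.

Let $Y\subset\Sigma^m$ be the set of Theorem 3.1 for rate $k+E$. Our net is the union of the sets $\Phi(Y)$. Since $m$ and $q$ are polynomial in $k$, its size is at most
$$nB^{O(1)}\exp(k+E+O(\log^3k))=n\exp(k+O(\log^3k)),$$
and it is constructed in time $\mathsf{poly}(n,e^k)$.

Let $A_{v,\theta}$ have rate at most $k$. For each $\Phi$, the function $y\mapsto\langle v,\Phi(y)\rangle$ is a sum function. Write $\Lambda_\Phi(\lambda)=\ln\mathsf E_ye^{\lambda\langle v,\Phi(y)\rangle}$. It suffices to find $\Phi$ with
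$$\lambda\theta-\Lambda_\Phi(\lambda)\le k+E\qquad\text{for all }\lambda\ge0,\tag{4.4}$$
because then some $y\in Y$ has $\langle v,\Phi(y)\rangle\ge\theta$.

*Case* 1. Assume that $v$ has fewer than $5k$ nonzero entries. Then every multiple of $v$ satisfies the hypothesis of Lemma 4.2. There are finitely many maps, so one map works for arbitrarily large multiples. For this map, $\Lambda_\Phi(\lambda)\ge\Lambda(\lambda v)-E$ for all $\lambda\ge0$, and (4.4) follows.

*Case* 2. Assume that $v$ has at least $5k$ nonzero entries. We use the identity
$$\Lambda(v)-2\Lambda(v/2)=\sum_i\ln\big(1+\tanh^2(v_i/2)\big).$$
As $v$ is scaled up from zero, this quantity grows continuously from 0 to a limit of at least $5k\ln2>3k$. Scale $v$ and $\theta$ so that it equals $3k$.

We have $\ln(1+\tanh^2(z/2))\ge\min\{z^2,1\}/7$ for all $z$. Indeed, $\tanh(z/2)\ge z\tanh(1/2)$ and $\ln(1+z)\ge z\ln2$ on $[0,1]$, and $\tanh^2(1/2)\ln2>1/7$. Hence $\sum_i\min\{v_i^2,1\}\le21k\le B$. Lemma 4.2 now gives a map $\Phi$ that satisfies (4.4) for $\lambda\le1$.

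To handle larger $\lambda$, apply the definition of the rate at $\lambda=1/2$. It gives
$$\theta\le2k+2\Lambda(v/2)=\Lambda(v)-k\le\Lambda(v)-E\le\Lambda_\Phi(1).$$
The function $\Lambda_\Phi$ is convex and vanishes at zero. So for $\lambda\ge1$ we have $\Lambda_\Phi(\lambda)\ge\lambda\Lambda_\Phi(1)\ge\lambda\theta$. This proves (4.4), and with it Theorems 4.1 and 1.1. □

### 4.3 The lower bound and covering codes

*Proof of Proposition 1.2.* Put $j=\lfloor\log(1/\varepsilon)\rfloor-2$. We show that every $\varepsilon$-net has at least $2^j(n-j)$ points, which implies the stated bound.

Write points as $(x',x'')\in\mathcal B_j\times\mathcal B_{n-j}$. In a smaller set, some prefix $a\in\mathcal B_j$ occurs fewer than $n-j$ times. Choose a nonzero $u\in\mathbb R^{n-j}$ orthogonal to all the corresponding suffixes. Then the set misses
$$\{(x',x''):x'=a,\ \langle u,x''\rangle>0\}.$$
This is the halfspace $T\langle a,x'\rangle+\langle u,x''\rangle\ge Tj+\tau$, for large $T$ and small $\tau>0$. The form $\langle u,x''\rangle$ is symmetric, and it is nonzero with probability at least $1/2$. So the halfspace has measure at least $2^{-j-2}\ge\varepsilon$. □

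*Proof of Corollary 1.4.* Let $z\in\mathcal B_n$. Apply Lemma 2.9 with $u=z/\sqrt n$ and $k=2c\ln n$. For large $n$, the halfspace $\langle z,x\rangle\ge2\sqrt{cn\ln n}$ has rate at most $2c\ln n+1$. This halfspace is the Hamming ball of radius $\frac n2-\sqrt{cn\ln n}$ around $z$. The set of Theorem 4.1 for rate $\lceil2c\ln n+1\rceil$ meets all these balls. □

## 5 Construction of $\varepsilon$-nets for spherical caps

We now prove Theorem 1.3. On the sphere the dimension is easier to reduce, since a point may be supported on a short block of coordinates. As in [RS10], a Hadamard transform then makes the weights flat. The alphabet stays binary, which saves a factor of $\log k$ in the exponent of the overhead.

We use the bound that, for a unit vector $v$ and $\theta\ge0$, the cap $\{x\in\mathbb S^{n-1}:\langle v,x\rangle\ge\theta\}$ has measure at most $e^{-n\theta^2/2}$ [Bal97, Lemma 2.2].

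*Proof of Theorem 1.3.* Let $m$ be the largest power of two not exceeding $\min\{n,64k^2\}$. Then $m\ge32k$ and $k^2/m=O(1+k^2/n)$. Let $Y\subset\mathcal B_m$ be the set of Theorem 3.1 with $q=2$ and rate $\lceil k+256k^2/m\rceil\le9k$. Let $F$ be the symmetric orthogonal Walsh–Hadamard matrix, with entries $\pm1/\sqrt m$.

Consider the $n$ cyclic intervals $I\subset[n]$ of length $m$. Consider also the $m^{O(1)}$ diagonal sign matrices $\Delta$ whose diagonals form a 4-wise independent family. For every $I$, $\Delta$ and $y\in Y$, put into $S_\varepsilon$ the unit vector that equals $\Delta Fy/\sqrt m$ on $I$ and is zero elsewhere. Its entries are rational. The number of points is at most $n\exp(k+O(\log^2k+k^2/n))$, and they are listed in time $\mathsf{poly}(n,1/\varepsilon)$.

Take a cap of measure at least $\varepsilon$, with unit normal $v$ and threshold $\theta$. Then $\theta\le\sqrt{2k/n}$. By averaging, some interval has $\|v_I\|^2\ge m/n$.

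Put $u=F\Delta v_I/\|v_I\|$. For random $\Delta$, each entry of $u$ has fourth moment at most $3/m^2$. So some $\Delta$ gives $\sum_iu_i^4\le3/m$. By Lemma 2.9 there is $y\in Y$ with $\langle u,y\rangle\ge\sqrt{2k}$. The corresponding point of $S_\varepsilon$ has inner product with $v$ equal to
$$\frac{\|v_I\|}{\sqrt m}\langle u,y\rangle\ge\sqrt{2k/n}\ge\theta.\qquad\square$$

## A Folding

We prove Lemma 2.6. The coordinates will be arranged in an array with $s$ rows, where $s$ is about $\log n$ divided by a power of $B$. The rows are hashed with signs, using a family of size $sB^{O(1)}$. The columns are hashed using Fact 2.2, whose family also has size $sB^{O(1)}$. The two hash functions will succeed or fail for separate reasons, so one index can select both.

Throughout, $M=B^{12}$ and $\eta=B^{-5}$. We use that $\psi$ is nondecreasing, 1-Lipschitz and subadditive, and that $\psi(z)\ge z-Bz^2$.

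### A.1 Hashing the rows

Let $\mathcal A$ be the set of all pairs $a=(g,\sigma)$ with $g:[s]\to[M]$ and $\sigma\in\mathcal B_s$. Given vectors $V=(V_1,\dots,V_s)$ in a Euclidean space, put
$$W_x=\sum_{g(p)=x}\sigma_pV_p,\qquad\psi_x=\psi(\|W_x\|^2)\qquad(x\in[M]).$$
For $R\subset[s]$ and $t\in\{0,\dots,B\}$, define the penalty
$$F_{V,R,t}(a)=\min\Big\{1,\ \mathbf 1_{g\text{ is not injective on }R}+\eta^{-1}\sum_{x\in g(R)}\psi_x+\max\Big\{0,\ t-\sum_x\psi_x\Big\}\Big\}.$$

**Claim A.1.** *Suppose that $|R|\le B^4$, that $V_p=0$ for $p\in R$, that $\|V_p\|^2\le B^{-3}$ for all $p$, and that $t\le\sum_p\|V_p\|^2\le B$. Then $\mathsf E_{\mathcal A}F_{V,R,t}\le4/B$.*

*Proof.* The first term of the penalty has expectation at most $B^8/M=B^{-4}$. The second has expectation at most $\eta^{-1}|R|B/M\le B^{-2}$. The third is at most
$$\Big|\sum_x\|W_x\|^2-\sum_p\|V_p\|^2\Big|+B\sum_x\|W_x\|^4.$$
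The difference inside the absolute value has second moment $\frac2M\sum_{p\ne p'}\langle V_p,V_{p'}\rangle^2\le2B^{-10}$. Also $\mathsf E_\sigma\|W_x\|^4\le3(\sum_{g(p)=x}\|V_p\|^2)^2$, which gives
$$\mathsf E\sum_x\|W_x\|^4\le3(B^{-2}+B^2/M).$$
The total is at most $B^{-4}+B^{-2}+\sqrt2B^{-5}+3/B+3B^{-9}\le4/B$. □

**Claim A.2.** *There is an absolute integer constant $C_0$ such that, for every power of four $s$, one can construct in time $2^{sB^{C_0}}$ a family $\mathcal G\subset\mathcal A$ of size $sB^{O(1)}$ with the following property. For all $R$ and $t$, and all $V$ in any Euclidean space with $\sum_p\|V_p\|^2\le B$,*
$$\mathsf E_{\mathcal G}F_{V,R,t}\le2\,\mathsf E_{\mathcal A}F_{V,R,t}+15/B.$$

*Proof.* Put $d=B^{36}$, $\tau=1/(d\sqrt{sd})$ and $Q=sd^2B^2$. Note that $\tau$ is rational. Call $V$ a *grid system* if every $V_p$ lies in $(\tau\mathbb Z)^d$ and the absolute values of all $sd$ entries sum to at most $\tau Q$. The number of triples $(V,R,t)$ in which $V$ is a grid system is at most $2^{2sd+Q}\cdot2^s(B+1)\le e^Q$.

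We first handle these triples by the method of conditional expectations. Choose $a_1,\dots,a_N\in\mathcal A$ in turn, where $N=QB$, each time minimizing
$$\sum_F\prod_i\frac{1+F(a_i)}{1+\mathsf E_{\mathcal A}F}.$$
Here $F$ ranges over the penalties of the triples, and $i$ over the choices made so far. A uniformly random next choice preserves this sum in expectation, so the sum never exceeds $e^Q$. All numbers are rational, and the computation takes time $2^{sB^{O(1)}}$.

Let $\mathcal G=\{a_1,\dots,a_N\}$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, every grid system satisfies
$$\mathsf E_{\mathcal G}F\le2\,\mathsf E_{\mathcal A}F+2/B.\tag{A.1}$$

Now let $V$ be arbitrary with $\sum_p\|V_p\|^2\le B$. Let $\Pi$ be a matrix with $d$ rows and independent uniform entries $\pm1/\sqrt d$. Obtain $\tilde V$ by rounding each entry of each $\Pi V_p$ to an adjacent multiple of $\tau$, independently and without bias.

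This rounding preserves expected absolute values. So the expected sum of the absolute values of the entries of $\tilde V$ is at most $\sqrt{sdB}=\tau sd^2\sqrt B$. By Markov's inequality, $\tilde V$ is a grid system with probability at least $1-1/B$.

Fix $a\in\mathcal A$ and $x\in[M]$. If $W_x\ne0$, the ratio $\|\Pi W_x\|^2/\|W_x\|^2$ has mean 1 and variance at most $2/d$. Since $|\psi(uz)-\psi(z)|\le|u-1|/B$ for $u,z\ge0$, the projection changes $\psi_x$ by at most $1/\sqrt d$ in expectation.

The rounding adds to $\Pi W_x$ a vector of expected squared norm at most $sd\tau^2=d^{-2}$. The function $W\mapsto\psi(\|W\|^2)$ is 1-Lipschitz, so this changes $\psi_x$ by at most $1/d$ in expectation. Hence, for every $a$,
$$\mathsf E\,|F_{\tilde V,R,t}(a)-F_{V,R,t}(a)|\le(\eta^{-1}+1)\,M\cdot\frac2{\sqrt d}\le\frac4B.$$
We apply this bound on both sides of (A.1), and allow $1/B$ for the event that $\tilde V$ is not a grid system. This gives
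$$\mathsf E_{\mathcal G}F_{V,R,t}\le2\Big(\mathsf E_{\mathcal A}F_{V,R,t}+\frac4B\Big)+\frac2B+\frac1B+\frac4B.\qquad\square$$

### A.2 Proof of Lemma 2.6

**The construction.** If $\log n\ge4B^{C_0}$, let $s$ be the largest power of four with $sB^{C_0}\le\log n$. Take $\mathcal G$ from Claim A.2, which takes time at most $n$. Otherwise let $s=1$, and let $\mathcal G$ consist of any one element of $\mathcal A$. In both cases $\log n\le4sB^{C_0}$.

Let $n'$ be the least power of two with $n'\ge n/s$. Pad vectors with zeros, and index the coordinates by pairs $(p,c)\in[s]\times[n']$. Let $\mathcal H$ be the family of maps $[n']\to[M]$ from Fact 2.2.

Put $N'=\max\{|\mathcal G|,|\mathcal H|\}\le sB^{O(1)}$. For each $i\in[N']$, pair the $i$th element $(g,\sigma)$ of $\mathcal G$ with the $i$th element $h$ of $\mathcal H$, counting cyclically. The corresponding fold gives coordinate $(p,c)$ the sign $\sigma_p$, and sets
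$$\beta(p,c)=(g(p),h(c)),\qquad\gamma(p,c)=c.$$
There are $M^2=m$ buckets, and $N'n'\le nB^{O(1)}$. For random $i$, each element of $\mathcal G$ or $\mathcal H$ appears with at most twice its uniform probability.

**Choosing a fold.** Let $v,H,w$ be as in the lemma, and let $w_p\in\mathbb R^{n'}$ be row $p$ of $w$. Put
$$R=\Big\{p:\sum_c\min\{v_{p,c}^2,1\}>B^{-3}\Big\}.$$
Then $|R|\le B^4$, and $R$ contains every row that meets $H$. Let $V_p=w_p$ for $p\notin R$ and $V_p=0$ for $p\in R$. Let $t=\lfloor\sum_p\|V_p\|^2\rfloor$.

Call $(g,\sigma)$ *good* if its penalty $F_{V,R,t}$ is less than 1. By Claims A.1 and A.2, at most a $23/B$ fraction of $\mathcal G$ is not good. When $s=1$ the penalty is zero, because $t=0$ and either $R=\emptyset$ or $V=0$.

For a good pair, $g$ is injective on $R$, and
$$\sum_{x\in g(R)}\|W_x\|^2<\eta,\qquad\sum_x\psi_x>\sum_p\|V_p\|^2-2.\tag{A.2}$$
In the first inequality we used $\eta<1/B$ to remove the truncation.

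Let $w_{p,y}$ be the restriction of $w_p$ to $h^{-1}(y)$. Call $h$ *good* if it separates any two elements of $H$ in the same row, and
$$\sum_{(p,c)\in H}\|w_{p,h(c)}\|^2\le\eta,\qquad B\sum_{p\in R}\sum_y\|w_{p,y}\|^4\le1.\tag{A.3}$$
Separation fails with probability at most $2B^8/M=2B^{-4}$. Since $w$ vanishes on $H$, the first sum in (A.3) has expectation at most $2|H|B/M\le2B^{-7}$. The second expression has expectation at most
$$B\Big(\sum_{p,c}(w_p)_c^4+\frac{2B^2}M\Big)\le\frac1B+2B^{-9}.$$
By Markov's inequality, at most a $2/B$ fraction of $\mathcal H$ is not good.

The goodness of $(g,\sigma)$ does not involve $h$, and the goodness of $h$ does not involve $(g,\sigma)$. Since $2(23+2)/B<1$, some index $i$ makes both good. Fix its fold.

**Wrapping up.** Elements of $H$ in different rows are separated by $g$, and those in the same row are separated by $h$. This is property 1.

Let $W_{x,y}$ be the restriction of $W_x$ to $h^{-1}(y)$. The vector in bucket $(x,y)$ is $\sigma_pw_{p,y}+W_{x,y}$ if $x=g(p)$ for some $p\in R$, and it is $W_{x,y}$ otherwise. By (A.2) and (A.3),
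$$\sum_{j\in J}\|w^{(j)}\|^2\le2\eta+2\eta\le\frac1{4B^4}.$$
This is property 2.

For property 3, we first sum $\psi(\|w^{(j)}\|^2)$ over all buckets. By subadditivity and (A.2), the buckets with $x\notin g(R)$ contribute at least $\sum_{p\notin R}\|w_p\|^2-2-\eta$. A bucket with $x=g(p)$, $p\in R$, contributes at least
$$\|w_{p,y}\|^2-B\|w_{p,y}\|^4-2\|w_{p,y}\|\,\|W_{x,y}\|.$$
By (A.2), (A.3) and the Cauchy–Schwarz inequality, these buckets together contribute at least $\sum_{p\in R}\|w_p\|^2-1-2\sqrt{B\eta}$. Removing the buckets in $J$ loses at most $4\eta$. What remains is at least
$$\|w\|^2-3-5\eta-2B^{-2}\ge\|w\|^2-4.\qquad\square$$
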